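\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\Han}{\mathscr{H}}
\newcommand{\Lif}{\mathscr{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\her}{\mathsf{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Multidimensional Harmonic Retrieval Without Separation Using Adaptively Weighted Hankel Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a mixture of $K$ complex exponentials in a fixed dimension $d\ge2$ from uniformly random entries of a cubic grid with $N$ points. The side of the grid is at least a constant multiple of $K$. Nothing is assumed about frequency separation, incoherence or amplitudes. We lift the samples to weighted multilevel Hankel matrices and use two convex updates: (i) a reweighted nuclear norm step for the missing entries, and (ii) a step that fits log-concave weights to the current leverage scores. With high probability, $O(K\log^2(2K)\log N)$ noiseless samples determine every such mixture. Moreover, $J$ rounds of polynomial-size convex programs recover it, with error exponentially small in $J$, on a central subgrid that determines the whole signal. We then show that this is impossible without adaptation. Even for undamped mixtures, exact recovery by a convex regularizer chosen independently of the sample locations and values requires $K^{1+d/2}$ samples, up to logarithmic factors. For undamped mixtures, fixed Gaussian weights attain this exponent.
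\end{abstract}
\end{frontmatter}

\section{Introduction}

Sums of a few complex exponentials in several variables arise in multidimensional spectroscopy, magnetic resonance imaging, radar and planar antenna arrays. A full grid of $N$ samples is expensive to acquire, so one measures a random subset and infers the rest. If the $K$ frequencies lie on the discrete Fourier grid, then $O(K\log^2K\log N)$ samples suffice \cite{HR}. For continuous frequencies, the guarantees of \cite{CFG,Tang} require a minimum separation. The EMaC method \cite{CC} completes a multilevel Hankel matrix from $O(\mu K\log^4N)$ samples, but its incoherence parameter $\mu$ is unbounded as two frequencies merge. Guarantees without separation are known for Gaussian measurements \cite{CQXY,WCXY}, for signals with few missing entries \cite{Xu}, and for univariate interpolation algorithms that choose their own sampling times \cite{CKPS,CCSW}.

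Building on \cite{CBSW}, Bokaei et al.\ \cite{WLi} proposed to multiply the lifted matrix by measurement-adaptive weights before minimizing its nuclear norm. Related weighting for unstructured matrices appears in \cite{WZZ}. The guarantee for this weighted lifted-structure (WLi) method uses sampling probabilities tied to the leverage scores of the unknown signal, and it is quadratic in $K$. The authors identify close frequencies as the case where weights should help, and their experiments suggest a linear dependence on $K$. This raises two questions. Can weights computed from the measurements make nearly $K$ uniform samples sufficient for every mixture? Could fixed weights do the same?

\medskip\noindent\emph{Contributions:}
We answer both questions in every fixed dimension $d\ge2$, for grids whose side is at least a constant multiple of $K$.
\begin{itemize}
\item With adaptive weights, $O(K\log^2(2K)\log N)$ uniform samples suffice for all mixtures at once, damped or not. The error on a central subgrid is exponentially small in the number of rounds. For undamped mixtures, linear prediction extends this to the whole grid (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).
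\item A convex regularizer fixed before the samples are drawn needs $K^{1+d/2}$ samples for exact recovery, up to logarithmic factors, even if the mixture is undamped (Theorem~\ref{th:lower}).
\item The WLi program with fixed Gaussian weights recovers all undamped mixtures from $O(K^{1+d/2}\log^2(2K)\log N)$ samples, so this exponent is sharp (Theorem~\ref{th:gauss}).
\end{itemize}
To our knowledge, even uniqueness from near-linearly many uniform grid samples was not known in this setting.

Several tools come from earlier work. Our signal update is the log-det heuristic of \cite{FHB,MF}. Lowering leverage scores by down-weighting a few rows is an idea of \cite{Cohen}; here it must be done within the class of log-concave weights. We localize the nuclear norm in the spirit of Peller's description of trace-class Hankel operators \cite{Peller}, using a version for convex functions of Macbeath regions and their coverings \cite{Mac,ELR}.

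\medskip\noindent\emph{Organization:}
Section~\ref{sec:lift} defines the lifting and Section~\ref{sec:model} the signal model. Section~\ref{sec:alg} describes the recovery methods, Section~\ref{sec:main} states the results, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\medskip\noindent\emph{Notations:}
Positive constants $c,C$ depend only on $d$ and may change from line to line. We put $B_r=\{k\in\mathbb Z^d:\|k\|_\infty\le r\}$. Signals are indexed by $B_{2n}$, so $N=(4n+1)^d$. Fourier coefficients are normalized by $f_k=\sum_\xi\hat f_\xi e^{\ii\xi\cdot k}$, with $\xi\in\frac{2\pi}{4n+1}B_{2n}$. Thus $\|f\|_\infty\le\|\hat f\|_1$ and $\|\widehat{fg}\|_1\le\|\hat f\|_1\|\hat g\|_1$. For a matrix, $\|X\|_*$ is the nuclear norm and $|X|=(X^\her X)^{1/2}$. We write $|E|$ for the volume or cardinality of a set, $1_E$ for its indicator, and $\mathbf e_k$ for a canonical basis vector.

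\section{Lifting operator}\label{sec:lift}

The multilevel Hankel matrix of $g\in\mathbb C^{B_{2n}}$ is $\Han(g)=(g_{i+j})_{i,j\in B_n}$. Our weights are samples of functions on the cube
\[
\cT=(-n-\tfrac12,n+\tfrac12)^d,\qquad 2^{-d}N\le|\cT|\le N .
\]
We sample them at all fractional offsets, which lets the analysis use volumes in place of lattice point counts.

\begin{definition}
A \emph{matrix field} is a bounded measurable family $X=(X_\alpha)$ of matrices indexed by $B_n\times B_n$, where $\alpha\in(-\frac12,\frac12)^d$. Row $i$ of $X_\alpha$ is \emph{located} at $i+\alpha\in\cT$, and column $j$ at $j-\alpha\in\cT$. Algebraic operations are performed separately for each $\alpha$. The trace, rank and nuclear norm of a field are the integrals over $\alpha$ of those of $X_\alpha$.
\end{definition}

A bounded function on $\cT$ multiplies a field from the left or the right as the diagonal matrix of its values at the row or column locations. We regard $\Han(g)$ as a constant field.

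\begin{definition}
For $Q:\cT\to\mathbb R$ bounded below, the \emph{weighted lifting} of $g$ is
\[
\Lif_Q(g)=e^{-Q}\Han(g)e^{-Q},\qquad\text{that is,}\qquad
(\Lif_Q(g)_\alpha)_{ij}=e^{-Q(i+\alpha)}g_{i+j}e^{-Q(j-\alpha)} .
\]
\end{definition}

\begin{definition}\label{def:lev}
For a field $X$, put $S_L=(I+|X^\her|)^{-1/2}$ and $S_R=(I+|X|)^{-1/2}$. The \emph{leverage score} $\rho(t)\in[0,1]$ is the diagonal entry of $I-S_L^2$ in the row located at $t$. The \emph{effective rank} and the \emph{log-det penalty} of $X$ are
\[
r(X)=\Tr\,|X|(I+|X|)^{-1}=\int_\cT\rho,\qquad \Phi(X)=\Tr\log(I+|X|).
\]
\end{definition}

If $X=\Lif_Q(g)$, then $X_\alpha^{\mathsf T}=X_{-\alpha}$. Hence $\rho(t)$ is also the diagonal entry of $I-S_R^2$ in the column located at $t$.

\section{Signal Model}\label{sec:model}

A \emph{$K$-mixture} is a signal
\begin{equation}\label{eq:model}
y_k=\sum_{l=1}^K b_l\,z_l^k,\qquad z_l^k=z_{l,1}^{k_1}\cdots z_{l,d}^{k_d},\qquad k\in B_{2n},
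\end{equation}
with $b_l\in\mathbb C$ and $z_l\in(\mathbb C\setminus\{0\})^d$. It is \emph{undamped} if all $|z_{l,a}|=1$. Every $K$-mixture satisfies $\rank\Han(y)\le K$. We assume $1\le K\le N$.

We observe $\tilde y_k=y_k+\eta_k$ for $k\in\Omega$. The noise $\eta$ is extended by zero outside $\Omega$. Let $y_{\max}>0$ be any upper bound on the observed moduli $|\tilde y_k|$. Under \emph{uniform sampling}, $\Omega$ is the set of values of $M$ independent uniform draws from $B_{2n}$. Our positive results use only the following property of $\Omega$, which is familiar from on-grid compressed sensing.

\begin{definition}
The set $\Omega$ is \emph{$s$-admissible} if $\|f\|_2\le\sqrt{N/s}\,\|\hat f\|_1$ for every $f$ that vanishes on $\Omega$.
\end{definition}

\begin{lemma}[Haviv and Regev]\label{lem:HR}
If $N\ge C$, $s\ge1$ and $M\ge Cs\log^2(2s)\log N$, then uniform sampling gives an $s$-admissible set with probability at least $1-1/N$.
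\end{lemma}

\begin{proof}
Fix a small absolute constant $\varepsilon\le1/2$. By \cite[Theorem~3.1]{HR}, for some $q=O(s\log^2(2s)\log N)$ the following holds with the stated probability. For all $f$, the mean of $|f_k|^2$ over $q$ uniform draws is at least $(1-\varepsilon)\|f\|_2^2/N-(\varepsilon/s)\|\hat f\|_1^2$. This implies admissibility, which further samples preserve.
\end{proof}

\section{Low Rank interpolation}\label{sec:alg}

\subsection{Weighted Matrix Completion}

A convex interpolation method chooses a convex function $\cR:\mathbb C^{B_{2n}}\to\mathbb R$ and solves
\begin{equation}\label{eq:fixed}
\min_g\ \cR(g)\qquad\text{s.t.}\quad g_\Omega=y_\Omega .
\end{equation}
Examples are atomic norm minimization, EMaC, and the WLi program $\cR(g)=\|W_L\Han(g)W_R^\her\|_*$. We call $\cR$ \emph{fixed} if it depends neither on $\Omega$ nor on the data. It may depend on $n$, $K$ and $M$.

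\subsection{Adjusting the Weight Matrices}\label{sec:adapt}

Our method solves a sequence of WLi programs. Scale the data so that $y_{\max}=N^{-2}$; the output is scaled back at the end. Let $J\ge1$ be the number of rounds and $C_1$ a constant depending on $d$. Put
\[
r_0=C_1K,\qquad \Lambda=C_1JN,\qquad m=\text{the least odd integer}\ \ge C_1\Lambda .
\]
Cut $\cT$ into cubes of side $1/m$. For a function $Q$, let $\bar Q$ be constant on each cube and agree with $Q$ at its center. Let $\mathcal C$ be the set of convex $\Lambda$-Lipschitz functions on $\cT$. With $\avg$ denoting the mean over $\cT$, we decrease the potential
\[
F(g,Q)=\Phi(\Lif_{\bar Q}(g))+2r_0\avg\bar Q .
\]
The first term rewards low rank. The second charges for small weights.

\medskip\noindent\textbf{Adaptive WLi.} Start with $Q=0$ and with $g$ equal to the data on $\Omega$ and zero elsewhere. Repeat the following $J$ times, and output $\hat y=g$.
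\begin{enumerate}
\item Compute $S_L,S_R,\rho$ for $X=\Lif_{\bar Q}(g)$.
\item Let $g^+$ and $Q^+$ solve
\begin{align}
&\min_{g'}\ \|S_L\Lif_{\bar Q}(g')S_R\|_*&&\text{s.t.}\quad g'_\Omega=\tilde y_\Omega,\label{eq:gstep}\\
&\min_{P\in\mathcal C}\ \int_\cT\rho\,e^{-2(\bar P-\bar Q)}+2r_0\avg\bar P&&\text{s.t.}\quad|\bar P-\bar Q|\le1 .\label{eq:Qstep}
\end{align}
\item Replace $(g,Q)$ by whichever of $(g^+,Q)$ and $(g,Q^+)$ has the smaller potential.
\end{enumerate}

The field $\Lif_{\bar Q}(g)$ consists of $m^d$ ordinary weighted Hankel matrices. So \eqref{eq:gstep} is a WLi program for a block-diagonal lifting. Problem \eqref{eq:Qstep} involves only the values of $P$ at the centers. Such values come from a member of $\mathcal C$ exactly when there are vectors $p_t$, with $\|p_t\|_2\le\Lambda$, such that $P(t')\ge P(t)+p_t\cdot(t'-t)$ for all centers $t,t'$. For fixed $d$, both problems are therefore convex programs of size polynomial in $N$ and $J$.

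\section{Theoretical Guarantee and Main results}\label{sec:main}

\subsection{Recovery Guarantees for Adaptive Weights}

\begin{theorem}\label{th:main}
There are constants $C_1,C_2,\gamma>0$, depending only on $d$, with the following property. Let $\Omega$ be $C_2K$-admissible. For every $y$ with $\rank\Han(y)\le K$ and all noise with $\|\eta\|_\infty\le e^{-2J}y_{\max}$, the output of Adaptive WLi satisfies
\begin{equation}\label{eq:err}
\max_{k\in B_{\gamma n}}|\hat y_k-y_k|\le CN^2e^{-cJ}y_{\max}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $n\ge CK$ and $M\ge CK\log^2(2K)\log N$. Under noiseless uniform sampling, the following hold with probability at least $1-1/N$ for all $K$-mixtures $y$ simultaneously.
\begin{enumerate}
\item No other $K$-mixture has the same samples, and \eqref{eq:err} holds for every $J$.
\item If $y$ is undamped, $0<\epsilon<1$ and $J\ge C(Kn+\log(1/\epsilon))$, then linear prediction from $\hat y$ recovers every entry of $y$ to within $\epsilon y_{\max}$.
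\end{enumerate}
\end{corollary}

\begin{proof}
Both statements are proved in \ref{app:main}.
\end{proof}

\begin{remark}
At least $K$ samples are needed even when the $z_l$ are known. The sample size in Corollary~\ref{cor:main} is thus optimal up to logarithmic factors, and it has the same order as the on-grid bound of \cite{HR}. It does not depend on the target accuracy or on any condition number.
\end{remark}

\begin{remark}
For small nonzero noise one may take $J=\lfloor\frac12\log(y_{\max}/\|\eta\|_\infty)\rfloor$. The error on $B_{\gamma n}$ is then at most $CN^2y_{\max}^{1-c}\|\eta\|_\infty^{c}$. We do not prove a bound that is linear in the noise.
\end{remark}

\subsection{The Sample Complexity of Fixed Weights}

Say that \eqref{eq:fixed} \emph{succeeds} if it has a minimizer and every minimizer $g$ satisfies $\|g-y\|_1<e^{-K}\|y\|_\infty$. For $y\ne0$, exact and unique recovery implies success.

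\begin{theorem}\label{th:lower}
Let $d\ge2$ and $n\ge K\ge C$. For every fixed convex $\cR$ there is an undamped $K$-mixture $y\neq0$ such that, under uniform sampling,
\[
\mathbb P\big(\eqref{eq:fixed}\text{ succeeds}\big)\le\frac{CM\log^{13d}K}{K^{1+d/2}} .
\]
\end{theorem}

\begin{proof}
See \ref{app:lower}.
\end{proof}

\begin{theorem}\label{th:gauss}
There are constants $C_3,C_4$, depending only on $d$, with the following property. Let $n\ge C_3K$, and let $W$ be diagonal with entries $w_i=\exp(-C_3K\|i\|_2^2/n^2)$, $i\in B_n$. If $\Omega$ is $C_4K^{1+d/2}$-admissible, then every undamped $K$-mixture is the unique solution of \eqref{eq:fixed} with $\cR(g)=\|W\Han(g)W\|_*$. Under uniform sampling, this holds with probability at least $1-1/N$ when $M\ge CK^{1+d/2}\log^2(2K)\log N$.
\end{theorem}

\begin{proof}
See \ref{app:gauss}.
\end{proof}

\begin{remark}
Theorem~\ref{th:lower} covers every lifting and every fixed pair of weight matrices, diagonal or not. The signal that defeats $\cR$ does not depend on $\Omega$. Up to logarithmic factors, adaptation therefore lowers the sample complexity from $K^2$ to $K$ in two dimensions, and from $K^{5/2}$ to $K$ in three.
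\end{remark}

\section{Conclusion}\label{sec:con}

For undamped mixtures in a fixed dimension $d\ge2$, on grids of side at least $CK$, we determined how much the adaptation of weights gains. Up to logarithmic factors, the best fixed convex regularizer needs $K^{1+d/2}$ uniform samples. Adaptive log-concave weights need only $K$, and they also handle arbitrary damping. The results are theoretical: the constants and the polynomial size of the programs are large, and we report no experiments. We leave open whether Hankel weights that depend on $\Omega$ but not on the measured values can beat the exponent $1+d/2$.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We show that each round lowers $F$ by a constant multiple of $r_0$. The natural move is from $g$ toward $y$. However, the weighted lifting of $y$ may be very large on a small set of rows, and the samples need not reveal this. Lemma~\ref{lem:trim} suppresses those rows with a second weight, used only in the analysis. Lemma~\ref{lem:restore} turns the result into a feasible move for \eqref{eq:gstep}.

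\subsection{Some relevant lemmas}

For bounded functions $a,a'$ on $\cT$, extended by zero to $\mathbb R^d$,
\begin{equation}\label{eq:wiener}
\big\|\widehat{(a*a')g}\big\|_1\le\|a\Han(g)a'\|_*\le\|a\|_{L^2}\|a'\|_{L^2}\|\hat g\|_1 .
\end{equation}
For the first inequality, the antidiagonal sums of $uv^{\mathsf T}$ form the sequence $u*v$, and $\|\widehat{u*v}\|_1\le\|u\|_2\|v\|_2$ by Parseval's identity. Apply this to the singular value decomposition (SVD) and integrate over $\alpha$. For the second, expand $g$ in characters, each of which has a rank-one Hankel matrix.

If sets $E_b\subset E$ cover each point at most $C$ times, then
\begin{equation}\label{eq:pinch}
\sum_b\|1_{E_b}Y1_{E_b}\|_*\le C\|1_EY\|_* .
\end{equation}
This is the Cauchy--Schwarz inequality applied to each term of the SVD of $1_EY$.

Put $\nu(X)=\Tr\min(I,|X|)$. For a single matrix, $\nu(X)=\min_Z(\rank Z+\|X-Z\|_*)$. Hence $\nu$ is subadditive and is bounded by both the rank and the nuclear norm. Also $r\le\nu\le2r$.

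\begin{lemma}\label{lem:major}
Let $S_L,S_R,\rho$ belong to $X=\Lif_Q(g)$. For every field $X'$ and every bounded function $\delta$,
\begin{align}
\Phi(X')&\le\Phi(X)+\|S_LX'S_R\|_*-r(X),\label{eq:maj1}\\
\Phi(\Lif_{Q+\delta}(g))&\le\Phi(X)+\int\rho\,(e^{-2\delta}-1).\label{eq:maj2}
\end{align}
\end{lemma}

\begin{proof}
We work at one $\alpha$ and then integrate. Horn's inequality for singular values and $(1+ab)^2\le(1+a^2)(1+b^2)$ give
\[
2\Phi(GH^\her)\le\log\det(I+GG^\her)+\log\det(I+HH^\her).
\]
Equality holds for the balanced factors $U\Sigma^{1/2}$, $V\Sigma^{1/2}$ of an SVD. Let $G_0,H_0$ be the balanced factors of $X$. Concavity of $\log\det$ gives
\[
\log\det(I+GG^\her)\le\log\det(I+G_0G_0^\her)+\|S_LG\|_{\rm F}^2-r(X),
\]
and likewise for $H$. Taking $S_LG$ and $S_RH$ to be the balanced factors of $S_LX'S_R$ proves \eqref{eq:maj1}. For \eqref{eq:maj2}, take $G=e^{-\delta}G_0$ and $H=e^{-\delta}H_0$, and use concavity in the form
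\[
\log\det(I+G_0^\her e^{-2\delta}G_0)\le\log\det(I+G_0^\her G_0)+\Tr\big((e^{-2\delta}-I)(I-S_L^2)\big).\qedhere
\]
\end{proof}

\subsection{A null space inequality for all log-concave weights}

Let $Q:\cT\to\mathbb R$ be convex, and set $Q=+\infty$ outside $\cT$. For $t\in\cT$ define
\[
\Delta_t(v)=Q(t+v)+Q(t-v)-2Q(t),\qquad\cM(t)=\{v:\Delta_t(v)\le1\}.
\]
The function $\Delta_t$ is convex and even, and $\Delta_t(0)=0$. So $\cM(t)$ is a bounded symmetric convex neighborhood of $0$. We write $\|\cdot\|_t$ for the norm it defines.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] If $t'\in t+\frac18\cM(t)$, then $\frac14\cM(t)\subset\cM(t')\subset4\cM(t)$.
\item[(b)] For each $t$ there is an affine $\ell$ such that $\phi=\ell-Q$ satisfies $\phi(t+v)\le-c\|v\|_t$ for all $v$, and $\phi\ge-3$ on $t+\cM(t)$.
\item[(c)] There are countably many points $t_b$ such that, with $\cM_b=\cM(t_b)$, the sets $t_b+\frac1{408}\cM_b$ are disjoint, the sets $E_b=t_b+\frac1{24}\cM_b$ cover $\cT$, and each $E_b^*=t_b+\frac18\cM_b$ meets at most $C$ of the sets $E_{b'}^*$.
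\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subtract a supporting affine function at $t$, so that $0\le Q\le1$ on $t+\cM(t)$. If $t'-t$ and $v$ lie in $\frac12\cM(t)$, then $\Delta_{t'}(v)\le2$. Hence $\frac14\cM(t)\subset\cM(t')$. If $t'-t\in\frac18\cM(t)$, this gives $t-t'\in\frac12\cM(t')$, and we can exchange $t$ and $t'$.

(b) By John's theorem we may choose linear coordinates in which $\|v\|_2/\sqrt d\le\|v\|_t\le\|v\|_2$. Put $q(v)=Q(t+v)-Q(t)$. Convexity gives $q(v)+q(-v)\ge\|v\|_t-1\ge v_a/\sqrt d-1$ for each coordinate $a$. The sandwich theorem then gives an affine function with
\[
q(v)\ge\lambda_a\cdot v+\beta_a\ge v_a/\sqrt d-1-q(-v).
\]
Setting $v=0$ shows $-1\le\beta_a\le0$. Therefore $q(v)\ge\lambda_a\cdot v-1$ and $q(v)\ge\lambda_a\cdot v-v_a/\sqrt d-1$. Take the larger of these bounds and average over $a$. This gives $q(v)\ge\lambda\cdot v+c\|v\|_2-1$ for some $\lambda$. Let $\ell(t+v)=Q(t)+\lambda\cdot v-1$. The upper bound on $\phi$ follows. For $v\in\cM(t)$ we have $\phi(t+v)+\phi(t-v)\ge-3$, and both terms are nonpositive.

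(c) Take a maximal family with the disjointness property. For any $t$, the set $t+\frac1{408}\cM(t)$ meets some $t_b+\frac1{408}\cM_b$. By (a), $\cM(t)\subset16\cM_b$, so $t\in t_b+\frac{17}{408}\cM_b=E_b$. If $E_b^*$ meets $E_{b'}^*$, then $\frac1{16}\cM_b\subset\cM_{b'}\subset16\cM_b$. The disjoint sets $t_{b'}+\frac1{408}\cM_{b'}$ then lie in $t_b+3\cM_b$ and have volume at least $c|\cM_b|$. So there are at most $C$ of them.
\end{proof}

We call the sets $E_b$ the \emph{cells} of $Q$. We write $\ell_b,\phi_b$ for the functions given by (b) at $t_b$. For $\tau\ge1$,
\begin{equation}\label{eq:bump}
\phi_b\le0,\qquad\int e^{\phi_b}\le C|\cM_b|,\qquad\{\phi_b\ge-\tau\}\subset t_b+C\tau\cM_b .
\end{equation}
For an affine $\ell$, put $h^\ell_k=h_ke^{-2\ell(k/2)}$. The row and column locations of an entry $h_k$ add up to $k$. Hence, for any weight function $P$,
\begin{equation}\label{eq:tilt}
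\Lif_P(h)=e^{\ell-P}\Han(h^\ell)e^{\ell-P}.
\end{equation}

\begin{lemma}\label{lem:local}
There are signals $\chi_b$, finitely many of them nonzero, with $\sum_b\chi_b=1$ and the following property. If $\ell$ is affine and $\ell-Q\ge-9$ on $E_b^*$, then for every $h$,
\[
\big\|\widehat{\chi_bh^\ell}\big\|_1\le C|\cM_b|^{-1}\|1_{E_b^*}\Lif_Q(h)1_{E_b^*}\|_* .
\]
\end{lemma}

\begin{proof}
Let $\psi_b=|E_b|^{-1}1_{E_b}*1_{E_b^*}$, restricted to $B_{2n}$. Then $\psi_b(k)=1$ if $k/2\in E_b$, and $\psi_b(k)=0$ if $k/2\notin E_b^*$. By \eqref{eq:wiener}, $\|\hat\psi_b\|_1\le3^{d/2}$. Order the cells and put $\chi_b=\psi_b\prod_{b'<b}(1-\psi_{b'})$. These signals sum to $1$. At most $C$ factors of the product differ from $1$ on the support of $\psi_b$. So \eqref{eq:wiener} gives
\[
\big\|\widehat{\chi_bh^\ell}\big\|_1\le C\big\|\widehat{\psi_bh^\ell}\big\|_1\le C|E_b|^{-1}\|1_{E_b}\Han(h^\ell)1_{E_b^*}\|_* .
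\]
Now use \eqref{eq:tilt} and $e^{Q-\ell}\le e^9$ on $E_b^*$.
\end{proof}

\begin{lemma}\label{lem:nsp}
Let $\Omega$ be $s$-admissible, $h_\Omega=0$ and $Y=\Lif_Q(h)$ with $Q$ convex. Write $Y_t$ for the row of $Y$ located at $t$. If $\rho\ge0$ satisfies $\int\rho\,e^{\ell-Q}\le\kappa\int e^{\ell-Q}$ for every affine $\ell$, then
\[
\int\sqrt{\rho(t)}\,\|Y_t\|_2\,dt\le C\sqrt{\kappa N/s}\,\|Y\|_* .
\]
\end{lemma}

\begin{proof}
Put $f_b=\chi_bh^{\ell_b}$. By \eqref{eq:tilt}, $Y=\sum_be^{\phi_b}\Han(f_b)e^{\phi_b}$, so $\|Y_t\|_2\le\sum_be^{\phi_b(t)}\|f_b\|_2$. The Cauchy--Schwarz inequality and \eqref{eq:bump} give $\int\sqrt\rho\,e^{\phi_b}\le C\sqrt\kappa|\cM_b|$. Each $f_b$ vanishes on $\Omega$. Admissibility and Lemma~\ref{lem:local} therefore give
\[
|\cM_b|\,\|f_b\|_2\le C\sqrt{N/s}\,\|1_{E_b^*}Y1_{E_b^*}\|_* .
\]
Sum over $b$ using \eqref{eq:pinch}.
\end{proof}

\subsection{Construction of a descent direction}

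\begin{lemma}\label{lem:trim}
Let $Q$ be bounded and convex on $\cT$, $h_\Omega=0$, $r>0$ and $r(\Lif_Q(h))\le r$. Let $0<\beta\le\frac12$, and let $\Omega$ be $s$-admissible with $s\ge Cr/\beta^3$. There is a convex $Q'\ge Q$ such that $Y=\Lif_{Q'}(h)$ satisfies
\[
|\{Q'>Q\}|\le\beta|\cT|,\qquad\|Y\|_*\le2r,\qquad\Tr\,|Y|^2(I+|Y|)^{-1}\le2\beta r .
\]
\end{lemma}

\begin{proof}
Put $\kappa=r/(\beta|\cT|)$. Minimize $\Phi(\Lif_{Q'}(h))+2\kappa\int Q'$ over convex $Q'\ge Q$. A minimizing sequence is bounded below and bounded in $L^1$. By convexity it has a locally uniformly convergent subsequence. Dominated convergence and Fatou's lemma show that the limit $Q'$ is a minimizer.

Let $\rho$ and $S_L$ belong to $Y$. By \eqref{eq:maj2}, every bounded feasible perturbation $\delta$ satisfies
\[
0\le\int\rho\,(e^{-2\delta}-1)+2\kappa\int\delta .
\]
We use two perturbations and let $\theta\downarrow0$ in each.

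First take $\delta=-\min(\theta,Q'-Q)$. It is feasible because $Q'+\delta=\max(Q'-\theta,Q)$. We obtain $\kappa|\{Q'>Q\}|\le\int\rho=r(Y)$. Lowering weights does not increase singular values, so $r(Y)\le r$. This proves the first claim.

Next take $\delta=\theta e^{\ell-Q'}$, with $\ell\le Q'$ affine and $\theta\le1$. It is feasible because $x+\theta e^{-x}$ is convex and nondecreasing for $x\ge0$. We obtain $\int\rho\,e^{\ell-Q'}\le\kappa\int e^{\ell-Q'}$. Adding constants to $\ell$ extends this to all affine $\ell$.

Let $\Pi=I-S_L^2$. Since $\Pi^2\preceq\Pi$, the column of $\Pi$ that multiplies $Y_t$ has norm at most $\sqrt{\rho(t)}$. Lemma~\ref{lem:nsp}, applied to $Q'$, gives
\[
\Tr\,|Y|^2(I+|Y|)^{-1}=\|\Pi Y\|_*\le\int\sqrt{\rho(t)}\,\|Y_t\|_2\,dt\le\beta\|Y\|_* .
\]
The left side equals $\|Y\|_*-r(Y)$. The other two claims follow.
\end{proof}

\begin{lemma}\label{lem:restore}
For each sufficiently small $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $d$, with the following property. Let $Q\le Q'$ be convex on $\cT$, $\cB=\{Q'>Q\}$ and $Y=\Lif_{Q'}(h)$. There are a set $A\subset\cT$, a convex $\tilde Q$, and a signal $h'$ vanishing wherever $h$ does, such that
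\begin{enumerate}
\item[(i)] $Q+e^{-3}1_A\le\tilde Q\le Q+1$ and $\int(\tilde Q-Q)\le C_\varepsilon|\cB|$;
\item[(ii)] $Q'-Q\le C\varepsilon^{1/d}$ outside $A$;
\item[(iii)] $\|\Lif_Q(h')-Y\|_*\le C\sqrt\varepsilon\,\|Y\|_*+C\|1_AY\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the cells of $Q$ by $a$. Call $a$ \emph{bad} if $\int_\cB e^{2\phi_a}>\varepsilon|\cM_a|$. Let $A$ be the union of the bad cells $E_a$. Let $\tilde Q$ be the supremum of $Q$ and of the functions $Q+e^{\phi_a}$ with $a$ bad. These functions are convex, as in the previous proof.

\emph{Proof of (i).} The pointwise bounds follow from Lemma~\ref{lem:cells}(b). By \eqref{eq:bump}, it remains to show that $\sum_{a\text{ bad}}|\cM_a|\le C_\varepsilon|\cB|$. For $\tau\ge3$ and $0<\theta<1$, put
\[
U_a=\theta t_a+(1-\theta)\{\phi_a\ge-\tau\}\subset\{\phi_a\ge-\tau\}.
\]
By \eqref{eq:bump}, $\int_{\cT\setminus U_a}e^{2\phi_a}\le C(e^{-\tau}+\theta\tau^d)|\cM_a|$. Choose $\tau$ and then $\theta$ so that this is at most $\frac\varepsilon2|\cM_a|$. Every bad $a$ then has $|\cB\cap U_a|\ge\frac\varepsilon2|\cM_a|$. So it suffices to show that each point $t$ lies in at most $C_\varepsilon$ of the sets $U_a$.

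Let $t\in U_a$. Concavity gives $-\tau\le\phi_a\le0$ on $t+\theta\cM_a$. Hence $\frac\theta{2\tau}\cM_a\subset\cM(t)$. For $v\in\cM(t)$ we have $\phi_a(t+v)\ge2\phi_a(t)-1\ge-2\tau-1$. Hence $t+\cM(t)\subset t_a+C\tau\cM_a$. The disjoint sets $t_a+\frac1{408}\cM_a$ therefore lie in $t+C_\varepsilon\cM(t)$ and have volume at least $|\cM(t)|/C_\varepsilon$. This bounds their number.

\emph{Proof of (ii).} A point $t\notin A$ lies in a cell $E_a$ that is not bad. Then $|\cB\cap(t_a+\cM_a)|\le e^6\varepsilon|\cM_a|$. Consider $v\in\frac14\cM_a\subset\cM(t)$. Outside a set of $v$ of volume $2e^6\varepsilon|\cM_a|$, neither $t+v$ nor $t-v$ lies in $\cB$. For such $v$, with primes referring to $Q'$,
\[
0\le\Delta'_t(v)=\Delta_t(v)-2(Q'-Q)(t).
\]
One such $v$ lies in $C\varepsilon^{1/d}\cM_a$, and it has $\Delta_t(v)\le C\varepsilon^{1/d}$. This proves (ii). Moreover, all such $v$ lie in $\cM'(t)$. So for small $\varepsilon$,
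\begin{equation}\label{eq:clean}
|\cM'(t)|\ge c|\cM_a|,\qquad(\ell_a-Q')(t)\ge-4 .
\end{equation}

\emph{Proof of (iii).} Now let $E_b^*,\cM_b,\ell_b,\chi_b$, indexed by $b$, belong to the cells of $Q'$. Put $Y^{(b)}=1_{E_b^*}Y1_{E_b^*}$ and
\[
h'=\sum_{b:\,E_b^*\not\subset A}\chi_bh .
\]
By \eqref{eq:wiener}, \eqref{eq:bump}, \eqref{eq:tilt} and Lemma~\ref{lem:local}, $\|\Lif_{Q'}(\chi_bh)\|_*\le C\|Y^{(b)}\|_*$ for every $b$. Summing over the omitted cells with \eqref{eq:pinch} gives $\|\Lif_{Q'}(h-h')\|_*\le C\|1_AY\|_*$.

For a retained cell, pick $t\in E_b^*\setminus A$ and take $a$ as in (ii). Lemma~\ref{lem:cells}(a) and \eqref{eq:clean} give $|\cM_b|\ge c|\cM_a|$ and $E_b^*\subset t+\cM'(t)$. The function $\phi'=\ell_a-Q'$ is nonpositive and $\phi'(t)\ge-4$. Hence $\phi'\ge-9$ on $t+\cM'(t)$. By Lemma~\ref{lem:local}, $f=\chi_bh^{\ell_a}$ satisfies $\|\hat f\|_1\le C\|Y^{(b)}\|_*/|\cM_a|$. Since $0\le e^{\phi_a}-e^{\phi'}\le1_\cB e^{\phi_a}$, equations \eqref{eq:tilt} and \eqref{eq:wiener} give
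\[
\|\Lif_Q(\chi_bh)-\Lif_{Q'}(\chi_bh)\|_*\le2\|1_\cB e^{\phi_a}\|_{L^2}\|e^{\phi_a}\|_{L^2}\|\hat f\|_1\le C\sqrt\varepsilon\,\|Y^{(b)}\|_* .
\]
Summing with \eqref{eq:pinch} completes the proof.
\end{proof}

\subsection{Decrease of the potential}

We use the scaling $y_{\max}=N^{-2}$. Let $(g,Q)$ be any iterate, and put
\[
h=g-y-\eta,\qquad X=\Lif_{\bar Q}(g),\qquad X^\star=\Lif_{\bar Q}(y),\qquad Z=\Lif_{\bar Q}(\eta).
\]
Then $h_\Omega=0$ and $\rank X^\star\le K$. Since $|\bar Q|\le J$, the entries of $Z$ have modulus at most $N^{-2}$, so $\|Z\|_*\le1$. Every $P\in\mathcal C$ has $|P-\bar P|\le\sqrt d/(2C_1)$. For large $C_1$, passing between $\Lif_Q$ and $\Lif_{\bar Q}$ thus changes singular values by a factor of at most $2$. Consequently, for every constant $\tau\ge0$,
\begin{equation}\label{eq:rankh}
r(\Lif_{Q+\tau}(h))\le2\nu\big(e^{-2\tau}(X-X^\star-Z)\big)\le4r(e^{-2\tau}X)+2K+2 .
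\end{equation}

\begin{lemma}\label{lem:descent}
There is $c_1\in(0,1]$, depending only on $d$, such that for suitable $C_1$ and all large enough $C_2$, each round lowers $F$ by at least $c_1r_0$.
\end{lemma}

\begin{proof}
We choose $\varepsilon$, then $\beta$, then $C_1$, then $C_2$. The unnamed constants $c,C$ in this proof do not depend on these choices. Let $\rho,S_L,S_R$ belong to $X$. By \eqref{eq:maj2}, any feasible $P$ in \eqref{eq:Qstep}, with $\delta=\bar P-\bar Q$, gives
\begin{equation}\label{eq:Qgain}
F(g,Q^+)-F(g,Q)\le\int\rho\,(e^{-2\delta}-1)+2r_0\avg\delta .
\end{equation}

\emph{Case 1: $r(X)\notin[r_0/2,2r_0]$.} Take $\delta=\frac12\log2$ if $r(X)>2r_0$, and $\delta=-\frac12\log2$ otherwise. The right side of \eqref{eq:Qgain} is at most $-r_0/6$.

In the remaining cases, \eqref{eq:rankh} gives $r(\Lif_Q(h))\le12r_0$. Apply Lemma~\ref{lem:trim} with $r=12r_0$, which is allowed when $C_2\ge CC_1/\beta^3$. Then apply Lemma~\ref{lem:restore}. We obtain $Q',Y,A,\tilde Q$ and $h'$.

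\emph{Case 2: $\int_A\rho>\varepsilon r_0$.} Let $P(t)=\inf_{t'\in\cT}(\tilde Q(t')+\Lambda\|t-t'\|_2)$. Then $P\in\mathcal C$ and $Q\le P\le\tilde Q$, so $P$ is feasible. The oscillation of $\tilde Q$ is at most $5J$. At distance more than $5J/\Lambda$ from $\partial\cT$, its subgradients therefore have norm at most $\Lambda$, and $P=\tilde Q$ there. The remaining layer has volume at most $10d/C_1\le\varepsilon/2$, and $\rho\le1$. Also, $\delta\ge0$ differs from $P-Q$ by at most $\sqrt d/C_1$. By Lemma~\ref{lem:restore}(i), the right side of \eqref{eq:Qgain} is at most
\[
-c\varepsilon r_0+2r_0\big(C_\varepsilon\beta+\sqrt d/C_1\big).
\]
This is at most $-c\varepsilon r_0/2$ when $\beta$ is small and $C_1$ is large.

\emph{Case 3: $\int_A\rho\le\varepsilon r_0$.} Put $\vartheta=\varepsilon^{1/(2d)}$, and assume $\beta\le\vartheta$ and $K+1\le\vartheta r_0$. Let $D=e^{Q-Q'}\le1$. By Lemma~\ref{lem:restore}(ii), $\int(1-D)\rho\le C\vartheta^2r_0$. Define
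\[
\bar Y=e^{Q-\bar Q}\,Y\,e^{Q-\bar Q}=D(X-X^\star-Z)D .
\]
By Lemma~\ref{lem:trim}, the singular values of $\bar Y$ exceeding $1/8$ contribute at most $C\beta r_0$ to $\|\bar Y\|_*$. So every field $\Pi$ of orthogonal projections satisfies
\begin{equation}\label{eq:flat}
\|\Pi\bar Y\|_*\le\tfrac18\rank\Pi+C\vartheta r_0 .
\end{equation}

Split $X=X_1+T$, where $X_1=U\Sigma V^\her$ contains the singular values exceeding $1$. Then $UU^\her+|T^\her|\preceq2(I-S_L^2)$. For a function $0\le a\le1$, this gives
\[
\Tr(U^\her aU)\le2\int a\rho,\qquad
\|aT\|_*\le\big(\Tr a^2|T^\her|\big)^{1/2}\|T\|_*^{1/2}\le C\Big(r_0\int a\rho\Big)^{1/2}.
\]
The same bounds hold on the column side. In particular,
\begin{equation}\label{eq:tail}
\|T-DTD\|_*+\|1_AT\|_*\le C\vartheta r_0 .
\end{equation}

We first show that $q=\rank X_1$ is small. Let $D_L=U^\her DU$ and $D_R=V^\her DV$. Both lie between $0$ and $I$, and $\Tr(I-D_L)+\Tr(I-D_R)\le C\vartheta r_0$. Raise their eigenvalues below $1/2$ to $1$. This changes $D_L\Sigma D_R$ by rank at most $C\vartheta r_0$ and makes all its singular values at least $1/4$. Hence
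\[
q/4\le\nu(D_L\Sigma D_R)+C\vartheta r_0 .
\]
Since $U^\her TV=0$,
\[
D_L\Sigma D_R=U^\her\big[\bar Y+DX^\star D+DZD+(T-DTD)\big]V .
\]
By \eqref{eq:flat} and \eqref{eq:tail}, $\nu(D_L\Sigma D_R)\le q/8+C\vartheta r_0$. Therefore $q\le C\vartheta r_0$.

We next show that $\bar Y$ is close to $T$. We have
\[
\bar Y-T=D(X_1-X^\star)D-DZD+(DTD-T).
\]
Let $\Pi$ project onto the range of the first term, so that $\rank\Pi\le q+K$. Then $\|(I-\Pi)(\bar Y-T)\|_*\le C\vartheta r_0$, and $\|\Pi T\|_*\le\rank\Pi$. With \eqref{eq:flat}, this gives $\|\bar Y-T\|_*\le C\vartheta r_0$. By \eqref{eq:tail}, also $\|1_AY\|_*\le C\vartheta r_0$. Lemma~\ref{lem:restore}(iii) now yields
\[
\|\Lif_{\bar Q}(h')-T\|_*\le C\vartheta r_0 .
\]

The signal $g-h'$ is feasible in \eqref{eq:gstep}. Its objective value is at most
\[
\|S_LX_1S_R\|_*+\|T-\Lif_{\bar Q}(h')\|_*\le q+C\vartheta r_0\le C\vartheta r_0 .
\]
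We fix $\varepsilon$ so that this is at most $r_0/4$. Since $r(X)\ge r_0/2$, \eqref{eq:maj1} gives $F(g^+,Q)\le F(g,Q)-r_0/4$.
\end{proof}

\subsection{Error bound derivation}

Initially $F\le\|\Han(g)\|_*\le1$. So the final iterate has $F\le1-c_1r_0J$. Since $\Phi\ge0$ and $\bar Q\ge-J$,
\[
\avg\bar Q\le1-c_1J/2,\qquad\Phi(X)\le3r_0J .
\]
The centers of the small cubes are symmetric about $0$, so $Q(0)\le\avg\bar Q$. Also $Q\le J+1$ on $\cT$. With $\gamma=c_1/8$, convexity gives $Q\le1-c_1J/4$ on $\gamma\cT$.

Put $\tau=c_1J/8$. For $\sigma\ge0$,
\[
2\tau\,\frac{e^{-2\tau}\sigma}{1+e^{-2\tau}\sigma}\le\int_0^{2\tau}\frac{e^{-x}\sigma}{1+e^{-x}\sigma}\,dx\le\log(1+\sigma).
\]
Hence $r(e^{-2\tau}X)\le12r_0/c_1$, and \eqref{eq:rankh} gives $r(\Lif_{Q+\tau}(h))\le CK$. Apply Lemma~\ref{lem:trim} to $Q+\tau$ with $\beta=(\gamma/2)^d/4$, enlarging $C_2$ if necessary. The resulting $Q'$ equals $Q+\tau$ outside a set of volume $\beta|\cT|$, and $\|\Lif_{Q'}(h)\|_*\le CK$.

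Let $k\in B_{\gamma n}$. For $t\in k/2+\frac\gamma2\cT$, both $t$ and $k-t$ lie in $\gamma\cT$. On at least half of this cube, $Q'\le1-c_1J/8$ at both points. Thus $(e^{-Q'}*e^{-Q'})(k)\ge cNe^{c_1J/4}$. By \eqref{eq:wiener},
\[
|h_k|\le C(K/N)e^{-c_1J/4}\le Ce^{-c_1J/4}.
\]
Adding $|\eta_k|$ and undoing the scaling proves \eqref{eq:err}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Lemma~\ref{lem:HR} gives admissibility, and we may assume $\gamma n\ge K$. Two mixtures with the same samples satisfy \eqref{eq:err} with the same $\hat y$ for every $J$. So they agree on $B_K$. Along each coordinate line, their difference obeys a recurrence of order $2K$ that can be run in both directions. Proceeding one axis at a time shows that the difference vanishes.

For the second part, let $f$ be a univariate undamped $K$-mixture. Suppose $f'$ approximates it within $\delta$ on $\{0,\dots,2K-1\}$, and let $S$ be the shift. Among monic polynomials $p$ of degree $K$ with coefficient $\ell_1$ norm at most $2^K$, minimize $\max_{0\le k<K}|(p(S)f')_k|$. This is a convex program, and the characteristic polynomial of $f$ is feasible. Hence the minimizer has $|p(S)f|\le2^{K+1}\delta$ at $K$ consecutive points. The sequence $p(S)f$ obeys the recurrence of $f$, so it is at most $e^{CKn}\delta$ at the next $4n$ points. Extending $f'$ by the recurrence $p$ therefore gives error at most $e^{CKn}\delta$. Do this in both directions along each of the $d$ axes in turn. By \eqref{eq:err}, the final error is at most $e^{CKn-cJ}y_{\max}$. \qed

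\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We first show that, in the plane, about $L$ undamped exponentials can simultaneously approximate $L$ well-separated, strongly damped ones. This produces a mixture that the regularizer sees as a narrow peak, which the samples miss.

\subsection{Some relevant lemmas}

For $\zeta$ in the open unit disc, let $\mathbb E_\zeta$ be the Poisson average over the unit circle. For a holomorphic map $\Gamma$ that is continuous on the closed disc, put $\sigma_\zeta(\Gamma)=(\mathbb E_\zeta\|\Gamma-\Gamma(\zeta)\|_2^2)^{1/2}$. This is a seminorm.

\begin{lemma}\label{lem:curve}
Let $\Gamma$ be a holomorphic map from the disc to $\mathbb C^2$, smooth up to the boundary. Let $x_1,\dots,x_q\in[0,\frac12]$ be distinct, and let $|\zeta|=1-1/L>\frac12$. There are coefficients $a_l$ such that, for all $u\in\mathbb R^2$,
\[
\Big|e^{\ii\Gamma(\zeta)\cdot u}-\sum_la_le^{\ii\Gamma(x_l)\cdot u}\Big|
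\le L\exp\Big(-\frac q{6L}+\frac{\sigma_\zeta(\Gamma)^2+\|u\|_2^2+\|\operatorname{Im}\Gamma(\zeta)\|_2^2}2\Big).
\]
\end{lemma}

\begin{proof}
Let $H$ be holomorphic with $2\operatorname{Re}H(z)=\mathbb E_z\|\operatorname{Im}\Gamma\|_2^2$. Since $\operatorname{Im}\Gamma$ is harmonic,
\[
0\le2\operatorname{Re}H(z)-\|\operatorname{Im}\Gamma(z)\|_2^2\le\sigma_z(\Gamma)^2 .
\]
So $G(z)=\exp(\ii\Gamma(z)\cdot u-H(z)-\|u\|_2^2/2)$ has modulus at most $1$. Let $B(z)=\prod_l\frac{z-x_l}{1-x_lz}$. At $\zeta$, each factor has squared modulus at most $1-\frac{1-x_l}{1+x_l}(1-|\zeta|^2)\le1-\frac1{3L}$. Thus $|B(\zeta)|\le e^{-q/(6L)}$. By the residue theorem,
\[
\frac{B(\zeta)}{2\pi\ii}\oint_{|z|=1}\frac{G(z)\,dz}{B(z)(z-\zeta)}=G(\zeta)-\sum_la'_lG(x_l),
\]
where the $a'_l$ do not depend on $u$. The left side has modulus at most $Le^{-q/(6L)}$. Multiply by $e^{H(\zeta)+\|u\|_2^2/2}$.
\end{proof}

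\begin{lemma}\label{lem:approx}
Let $L\ge C$ be an odd integer, and let $p\in\mathbb R^2$ satisfy $\|p\|_2^2\le4dL$. There is a set $\Xi\subset\mathbb R^2$ with $|\Xi|\le CL\log^{13}L$ and the following property. For every $\nu\in\mathbb Z^2$ with $\|\nu\|_\infty\le\sqrt L$, some $f_\nu\in\operatorname{span}\{e^{\ii\xi\cdot u}:\xi\in\Xi\}$ satisfies
\begin{equation}\label{eq:approx}
|f_\nu(u)-e^{(p+\ii\nu)\cdot u}|\le L^{-d}e^{(\|u\|_2^2+\|p\|_2^2)/2}\qquad(u\in\mathbb R^2).
\end{equation}
\end{lemma}

\begin{proof}
We build a curve that is real on $(-1,1)$ and passes through many of the points $\nu-\ii p$. Put $\lambda=\log L$. Let $j$ range over the $j_0$ nonnegative integers with $2^j\le L$, and put $\varepsilon=1/(32j_0)$.

\emph{Step 1: two auxiliary functions.} A smooth odd real function $b(\theta)=\sum_lb_l\sin l\theta$ is the boundary imaginary part of $\sum_lb_lz^l$, which is real on $(-1,1)$. Let $\chi$ be obtained in this way from a fixed $b$ equal to $1$ on $[\pi/4,3\pi/4]$. Let $\psi$ be obtained from $b(\theta)=b_*(\theta/\varepsilon)$, $|\theta|\le\pi$. Here $b_*\ne0$ is a fixed smooth odd function, supported in $[-\frac12,\frac12]$ and nonnegative on $[0,\frac12]$. Then $|b_l|\le C\varepsilon(1+\varepsilon l)^{-3}$, so $|\psi|\le C$ and $|\psi'|\le C\lambda$. When $\dist(\theta,\pi\mathbb Z)\ge\varepsilon$, summing the series gives
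\begin{equation}\label{eq:psi}
\psi(e^{\ii\theta})=\frac1\pi\int_0^{\varepsilon/2}\frac{b(x)\sin x}{\cos\theta-\cos x}\,dx\in\mathbb R,
\qquad\Big|\frac{d}{d\theta}\psi(e^{\ii\theta})\Big|\ge c\varepsilon^2|\sin\theta| .
\end{equation}

\emph{Step 2: a random curve.} With independent $v_j$, uniform in $[-1,1]^2$, define
\[
\Gamma_0(z)=-\chi(z)\,p+\sum_j\sqrt{L/2^j}\;\psi(z^{2^j})\,v_j .
\]
Put $\theta_k=2\pi k/L$ for $0\le k<L$. Call $k$ \emph{good} if $\theta_k\in[\pi/4,3\pi/4]$ and $\dist(2^j\theta_k,\pi\mathbb Z)\ge2\varepsilon$ for all $j$. Since $L$ is odd, each $j$ excludes at most $2\varepsilon L+2$ indices. So at least $L/8$ indices are good. For these, $\operatorname{Im}\Gamma_0(e^{\ii\theta_k})=-p$. Let $\nu_k\in\mathbb Z^2$ be a nearest point to $\operatorname{Re}\Gamma_0(e^{\ii\theta_k})$. Then $\|\nu_k\|_\infty\le C\sqrt L$.

Let $k\ne k'$ be good, and put $\Delta=|\theta_k-\theta_{k'}|$. If $\Delta\le\varepsilon$, choose $j$ with $\varepsilon/2<2^j\Delta\le\varepsilon$. Otherwise take $j=0$. Let $a$ be the real coefficient of $v_j$ in $\Gamma_0(e^{\ii\theta_k})-\Gamma_0(e^{\ii\theta_{k'}})$. By \eqref{eq:psi}, $a^2\ge c\varepsilon^8L/2^j$ in the first case and $a^2\ge c\varepsilon^6L$ in the second. In both, $a^2\ge c\varepsilon^7|k-k'|$. Conditioning on the other random vectors gives
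\[
\mathbb P(\nu_k=\nu_{k'})\le a^{-2}\le C\lambda^7/|k-k'| .
\]
So we can fix the $v_j$ such that at most $CL\lambda^8$ ordered pairs of good indices have $\nu_k=\nu_{k'}$. By the Cauchy--Schwarz inequality, $\mathcal S=\{\nu_k:k\text{ good}\}$ has at least $cL/\lambda^8$ elements.

\emph{Step 3: exact interpolation.} Put $\zeta_k=(1-1/L)e^{\ii\theta_k}$. Since $\|\Gamma_0'\|_2\le CL\lambda$, the vector $\delta_k=\nu_k-\ii p-\Gamma_0(\zeta_k)$ has norm at most $C\lambda$ for good $k$. Let $\Gamma_1$ be the polynomial of degree less than $L$ that equals $\delta_k$ at $\zeta_k$ and $\bar\delta_k$ at $\bar\zeta_k$ for good $k$, and vanishes at the other points $\zeta_k$. Its coefficients are real. Interpolation at $L$ equally spaced points of a circle has Lebesgue constant at most $C\lambda$, and $(1-1/L)^{-L}\le4$. Hence $\|\Gamma_1\|_2\le C\lambda^2$ on the unit disc.

The curve $\Gamma=\Gamma_0+\Gamma_1$ is real on $(-1,1)$, and $\Gamma(\zeta_k)=\nu_k-\ii p$ for good $k$. We have $\sigma_{\zeta_k}(z^l)^2=1-|\zeta_k|^{2l}\le2l/L$. By the bounds on $\chi'$ and $\psi'$, each term of $\Gamma_0$ thus has seminorm at most $C\lambda$. Therefore $\sigma_{\zeta_k}(\Gamma)\le C\lambda^2$. Lemma~\ref{lem:curve}, with $q=\lceil CL\lambda^4\rceil$, proves \eqref{eq:approx} for all $\nu\in\mathcal S$, using the same $q$ real frequencies $\Gamma(x_l)$.

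\emph{Step 4: translation.} Multiplication by $e^{\ii\nu'\cdot u}$ translates $\mathcal S$ and the frequencies by $\nu'$ and preserves the error. Draw $\nu'$ uniformly from the integer points of a centered square of side $C\sqrt L$. A given $\nu$ with $\|\nu\|_\infty\le\sqrt L$ lies in $\mathcal S+\nu'$ with probability at least $c/\lambda^8$. By a union bound, some $C\lambda^9$ translates cover all such $\nu$. They use at most $CL\lambda^{13}$ frequencies in total.
\end{proof}

\subsection{Construction of the signal}

Let $\mathcal N$ be the gauge of the closed convex set $\{g:\cR(g)\le\cR(0)+1\}$, which has $0$ in its interior. It is subadditive and positively homogeneous. Put $\beta_k=\max_{|\omega|=1}\mathcal N(\omega\mathbf e_k)$, so that $\mathcal N(g)\le\sum_k\beta_k|g_k|$.

If all $\beta_k$ vanish, then $\cR$ is bounded above and hence constant. Success then requires $M\ge N\ge K^{1+d/2}$, and the claim is trivial. Assume from now on that some $\beta_k>0$.

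Let $L$ be the largest odd integer for which the bound on $|\Xi|$ in Lemma~\ref{lem:approx} is at most $K$. Then $L\ge cK/\log^{13}K$. For large $K$ we also have $L\le n$ and $8e^{4dL}\le e^K$. Put $u_k=\sqrt L\,k/n$, so that $\|u_k\|_2^2\le4dL$. Let $k_0$ maximize $\beta_ke^{\|u_k\|_2^2/2}$, and put $p=u_{k_0}$. Then
\begin{equation}\label{eq:touch}
\beta_k\le\beta_{k_0}e^{(\|p\|_2^2-\|u_k\|_2^2)/2}.
\end{equation}

Choose $\Pi:\mathbb R^d\to\mathbb R^2$ with orthonormal rows whose span contains $p$. This is where $d\ge2$ is needed. With $l=\lceil\sqrt L\rceil$, let
\[
\varphi(x)=\prod_{a=1}^2\Big(\frac{\sin(lx_a/2)}{l\sin(x_a/2)}\Big)^2=\sum_{\|\nu\|_\infty<l}\varphi_\nu e^{\ii\nu\cdot x}
\]
be the Fej\'er kernel. Its coefficients are nonnegative and sum to $1$. Apply Lemma~\ref{lem:approx} to $\Pi p$, and define the undamped $K$-mixture
\[
x_k=e^{-\|p\|_2^2}\sum_\nu\varphi_\nu e^{-\ii\nu\cdot\Pi p}f_\nu(\Pi u_k).
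\]
By \eqref{eq:approx},
\begin{equation}\label{eq:peak}
\Big|x_ke^{(\|p\|_2^2-\|u_k\|_2^2)/2}-e^{-\|u_k-p\|_2^2/2}\varphi(\Pi(u_k-p))\Big|\le L^{-d}.
\end{equation}
In particular, $|x_{k_0}|\ge\frac12$ and $\|x\|_\infty\le2e^{2dL}$.

The function $e^{-\|v\|_2^2/2}\varphi(\Pi v)$ is at most a constant times
\[
e^{-\|v\|_2}\prod_{a=1}^2\big(1+\sqrt L\dist((\Pi v)_a,2\pi\mathbb Z)\big)^{-2}.
\]
This majorant has integral at most $C/L$ over $\mathbb R^d$. It changes by at most a constant factor over a cube of side $\sqrt L/n\le L^{-1/2}$. Comparing the sum with the integral, \eqref{eq:touch} and \eqref{eq:peak} give
\begin{equation}\label{eq:mass}
\sum_k\beta_k|x_k|\le\beta_{k_0}\big(C(n/\sqrt L)^d/L+NL^{-d}\big)\le C\beta_{k_0}NL^{-1-d/2}.
\end{equation}

The average of the signals $(\omega e^{\ii\xi\cdot(k-k_0)}x_k)_k$ over the discrete Fourier frequencies $\xi$ is $\omega x_{k_0}\mathbf e_{k_0}$. By convexity, for some $\xi$ and some $|\omega|=1$ this signal has gauge at least $\beta_{k_0}/2$. Multiply it by $4/\beta_{k_0}$ and call the result $y$. It is an undamped $K$-mixture with $\mathcal N(y)\ge2$, and it does not depend on $\Omega$.

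By \eqref{eq:mass}, the feasible point $1_\Omega y$ satisfies
\[
\mathbb E\,\mathcal N(1_\Omega y)\le\frac MN\sum_k\beta_k|y_k|\le CML^{-1-d/2}.
\]
So $\mathcal N(1_\Omega y)\le1$, except with probability at most $CML^{-1-d/2}$. In that event every minimizer $g$ has $\cR(g)\le\cR(0)+1$, that is, $\mathcal N(g)\le1$. Hence $\mathcal N(y-g)\ge1$. By \eqref{eq:touch},
\[
\|y-g\|_1\ge\frac{e^{-2dL}}{\beta_{k_0}}\ge\frac18e^{-4dL}\|y\|_\infty\ge e^{-K}\|y\|_\infty,
\]
so the program does not succeed. The theorem follows from $L\ge cK/\log^{13}K$ and $1+d/2\le d$. \qed

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Put $R=C_3K$ with $C_3\ge512d^2$. Let $\mathcal V$ be the span of the functions $k\mapsto z_l^k$ on $\mathbb Z^d$. Let $P$ be the orthogonal projection of $\mathbb C^{B_n}$ onto $\{wf:f\in\mathcal V\}$. We write $\|f\|_E$ for the $\ell_2$ norm on $E$.

\emph{Outer rows.} Put $\varrho=n/(4d)$. Let $S$ be the shift by $v\in\mathbb Z^d$, where $\|v\|_\infty\le\varrho/(2K)$. For $f\in\mathcal V$, put $f_l=\prod_{l'\le l}(S-z_{l'}^v)f$. Then
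\[
f_K=0,\qquad Sf_l=z_{l+1}^vf_l+f_{l+1},\qquad\|f_l\|_{B_{\varrho/2}}\le2^l\|f\|_{B_\varrho}.
\]
By induction on $j$, $\|S^jf_l\|_{B_{\varrho/2}}\le3^j2^l\|f\|_{B_\varrho}$. Take $j=32dK\le\varrho/4$. The points $jv$ form a grid of spacing $j$ that extends beyond $B_n$. So $C$ of the cubes $jv+B_{\varrho/2}$ cover $B_n$, and $\|f\|_{B_n}\le C3^{32dK}\|f\|_{B_\varrho}$.

We have $w\ge e^{-R/16}$ on $B_\varrho$ and $w\le e^{-R/4}$ outside $B_{n/2}$. For large $C_3$, the spectral norm therefore satisfies
\begin{equation}\label{eq:outer}
\|P1_{B_n\setminus B_{n/2}}\|\le C3^{32dK}e^{-3R/16}\le\tfrac18 .
\end{equation}

\emph{Inner rows.} We use a known averaging argument for shift-invariant spaces \cite[Proposition~2.2]{Ost}; compare the Gaussian leverage bound in \cite{EMM}. Let $a=n/\sqrt R\le n/4$ and $i\in B_{n/2}$. The functions $u(j)=e^{-2R\,i\cdot j/n^2}f(i+j)$, with $f\in\mathcal V$, form a shift-invariant space of dimension at most $K$. Its leverage scores on $B_a$ sum to at most $K$. So some $j_1\in B_a$ satisfies $|u(j_1)|^2\le Ka^{-d}\|u\|_{B_a}^2$ for all $u$ in this space. Shifting gives $|u(0)|^2\le Ka^{-d}\|u\|_{B_{2a}}^2$. Now $w_{i+j}f(i+j)=w_iw_ju(j)$, and $w_j\ge e^{-4d}$ on $B_{2a}$. Hence
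\begin{equation}\label{eq:inner}
\|P\mathbf e_i\|_2^2\le CKa^{-d}\le CK^{1+d/2}/N .
\end{equation}

\emph{Uniqueness.} Let $h\ne0$ vanish on $\Omega$, and put $G=W\Han(h)W$, with rows $G_i$. Apply Lemma~\ref{lem:nsp} with $Q(t)=R\|t\|_2^2/n^2$, $\rho=\kappa=1$ and $s=C_4K^{1+d/2}$. Since $R\le n$, the weights $e^{-Q(i\pm\alpha)}$ are within a constant factor of $w_i$. We obtain $\sum_i\|G_i\|_2\le C\sqrt{N/s}\,\|G\|_*$. For large $C_4$, \eqref{eq:outer} and \eqref{eq:inner} give
\[
\|PG\|_*\le\tfrac18\|G\|_*+\sum_{i\in B_{n/2}}\|P\mathbf e_i\|_2\|G_i\|_2<\tfrac14\|G\|_* .
\]
The matrix $X=W\Han(y)W$ satisfies $X=PXP^{\mathsf T}$. Put $G'=(I-P)G(I-P)^{\mathsf T}$. Then $\|X+G'\|_*=\|X\|_*+\|G'\|_*$. Since $G$ is symmetric, $\|G-G'\|_*\le2\|PG\|_*$. Therefore
\[
\|X+G\|_*\ge\|X\|_*+\|G\|_*-4\|PG\|_*>\|X\|_* ,
\]
and $y$ is the unique minimizer. The statement about uniform sampling follows from Lemma~\ref{lem:HR}. \qed

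\end{document}
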